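# When Is Lazy Gradient Descent Actually Lazier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy gradient descent and its phased variant $k$-lazyGD are meant to move less than greedy projected gradient descent. We ask whether they do, and study the largest ratio between the lazy and greedy switching costs on a common gradient sequence. We determine the order of this ratio on every polytope. It is bounded uniformly in the phase length $k$ exactly when the polytope has the normal fan of a zonotope, as cubes and permutahedra do. On all other polytopes, including the simplex and the $\ell_1$-ball in dimension at least three, it is $\Theta(1+k\min\{1,\eta\})$, where $\eta$ bounds the step length. On these domains the fully lazy method, with the usual tuning, can travel $\Omega(\sqrt T)$ while the greedy one travels $O(1)$. We also classify all planar convex domains, and place the worst ratio of the Euclidean ball between $\pi/2$ and $16/5$ in every dimension $d\ge2$. On a truncated circular cone, the ratio is infinite already for $k=2$.

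## 1 INTRODUCTION

In smoothed online learning, a learner picks points of a compact convex set $\mathcal X\subset\mathbb R^d$ and pays both for its losses and for the distance it travels. We consider linear losses $f_t(x)=\langle g_t,x\rangle$ with $\|g_t\|\le G$, so that different learners observe the same gradients. For a regularization parameter $\sigma>0$, we call $v_t=-g_t/\sigma$ the *step* of round $t$. Its norm is at most $\eta=G/\sigma$.

Throughout, $\Pi$ is the Euclidean projection onto $\mathcal X$, $\mathcal N(x)$ is the normal cone at $x$, and $D$ is the diameter. All learners start at the origin, and $\mathcal X$ contains a ball of radius $r>0$ around it. A set such as the probability simplex is regarded as a subset of its affine hull.

**The updates.** Greedy gradient descent (GD; Zinkevich, 2003) plays
$$x_{t+1}=\Pi(x_t+v_t).$$
The $k$-lazyGD method of Mhaisen and Iosifidis (2026a) keeps a state $y_t$, with $y_1=0$, and plays $z_t=\Pi(y_t)$, where
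$$y_{t+1}=\begin{cases}\Pi(y_t+v_t)&\text{if $k$ divides $t$},\\ y_t+v_t&\text{otherwise.}\end{cases}$$
Thus the state is *pruned* at the end of each *phase* of $k$ rounds. The choice $k=1$ is GD, and $k=T$ is LazyGD, or dual averaging. The switching cost is
$$S_k=\sum_{t=1}^T\|z_{t+1}-z_t\|.$$

**The case for laziness.** Mhaisen and Iosifidis show that $k$-lazyGD has optimal dynamic regret for $k$ up to order $\sqrt{T/P_T}$, where $P_T$ is the comparator's path length. Their Propositions 3 and 4 give conditions under which a single lazy update vanishes or shrinks. The savings can be arbitrarily large. On $[-1,1]$, with both learners at $1$, the steps $+\eta,-\eta,+\eta,\dots$ keep GD moving forever and never move $2$-lazyGD.

On this basis, the remarks after their Theorem 5 treat the switching cost as decreasing in $k$. Their regret bounds do not need this statement, but it is the reason to prefer a large $k$.

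**A competing effect.** Take a triangle with a horizontal base and an apex above it. First step downward for a long time. Both learners rest on the base, while the lazy state sinks far below it. Then step upward with a slight left-right oscillation. GD soon reaches the apex and stops. The lazy state is still below the triangle, so its projection reproduces every oscillation along the base.

Either learner can therefore be the one that stands still. This leads to our question: *on which domains, and for which $k$, is the lazy learner guaranteed not to move much more than the greedy one?* Define
$$\rho(k,\sigma)=\sup\frac{S_k}{S_1},\qquad \rho^\star=\sup_{k,\sigma}\rho(k,\sigma),$$
where the first supremum is over all horizons and all nonzero gradient sequences. When $\rho^\star$ is finite, laziness offers its savings at the risk of only a constant factor.

**Contributions.** Our main result is a dichotomy for polytopes. A polytope is a *belt polytope* if, for every edge direction $e$ and every vertex $p$, the function $\langle e,\cdot\rangle$ does not take both signs on $\mathcal N(p)$. Equivalently, it has the normal fan of a zonotope, or the edges of each two-dimensional face come in parallel pairs (see Backman et al., 2018). Our proofs use only the first description. Cubes and permutahedra are belt polytopes. No polytope with a triangular face is one.

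| Domain | Movement ratio | Reference |
|---|---|---|
| Belt polytope | $\rho(k,\sigma)=\Theta(1)$ | Thm. 7 |
| Any other polytope | $\rho(k,\sigma)=\Theta(1+k\min\{1,\eta\})$ | Thms. 3, 7 |
| Cube $[-1,1]^d$ | $\rho^\star=\sqrt d$ | Prop. 6 |
| Centered Euclidean ball, $d\ge2$ | $\pi/2\le\rho^\star\le16/5$ | Thm. 10 |
| Smooth, positively curved body | $\rho^\star<\infty$ | Thm. 11 |
| Planar body | $\rho^\star<\infty$ iff opposite boundary arcs have comparable lengths | Thm. 12 |
| Truncated circular cone | $\rho(k,\sigma)=\infty$ for all $k\ge2$ | Prop. 5 |

The implied constants depend only on $\mathcal X$. The inequality $S_k\le S_1$ holds for all $k$ and all sequences if and only if $d=1$. On non-belt polytopes with $\sigma\ge G$, the ratio stays bounded precisely when $k=O(\sigma/G)$. Hence the threshold that Mhaisen and Iosifidis found for regret is also the threshold for movement on these domains.

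## 2 $k$-LAZYGD AS A FOLLOWER OF GD

We describe the lazy trajectory in terms of the greedy one. Write
$$v_t=\Delta_t+n_t,\qquad \Delta_t=x_{t+1}-x_t,\qquad n_t\in\mathcal N(x_{t+1}).$$
The inclusion is the optimality condition of the greedy projection. We carry out round $t$ as three operations on the pair $(x,y)$:

1. A *shift* translates both $x$ and $y$ by $\Delta_t$.
2. A *push* moves $y$ along a straight line by $n_t$, with $x$ fixed.
3. A *pruning*, if one is due, replaces $y$ by $\Pi(y)$.

The point $z=\Pi(y)$ traces a continuous curve through all the lazy iterates, so $S_k$ is at most the length of this curve. Shifts contribute at most $S_1$ to the length, and prunings contribute nothing. Only the pushes remain to be controlled.

We use the standard inequality
$$\|\Pi(y')-\Pi(y)\|^2\le\langle y'-y,\Pi(y')-\Pi(y)\rangle.\tag{1}$$
Along a push $z(s)=\Pi(y+sn)$, it gives
$$\|\dot z\|^2\le\langle n,\dot z\rangle.\tag{2}$$
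All curves below are Lipschitz, and statements about derivatives hold almost everywhere.

**Lemma 1.**

*(a) If $S_k\le C(1+S_1)$ on all sequences, with $C\ge1$, then $\rho(k,\sigma)\le C(1+1/r)$.*

*(b) For every fixed $\sigma$, we have $\sup_k\rho(k,\sigma)=\rho^\star$. Moreover, a lazy learner with arbitrary pruning times moves at most $\rho^\star S_1$.*

*Proof.* (a) If $S_1<r$, GD never reaches the boundary. Then all pushes vanish and the learners coincide. Otherwise, $1\le S_1/r$.

(b) Take any steps and any pruning times. Replace each $v_t$ by $m$ steps $\Delta_t/m$ followed by $m$ steps $n_t/m$. For large $m$, these satisfy any prescribed norm bound. Insert zero steps to make the pruning times equally spaced. The greedy movement is unchanged, and the old lazy iterates form a subsequence of the new ones. ∎

Call a Lipschitz function $\Phi:\partial\mathcal X\times\mathcal X\to\mathbb R$ a *potential* if
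$$\frac{d}{ds}\Phi(x,z(s))\le-\|\dot z(s)\|\tag{3}$$
along every push $z(s)=\Pi(y+sn)$ with $n\in\mathcal N(x)$ and $y\in\mathbb R^d$.

**Lemma 2.** *If a potential exists, then $\rho^\star<\infty$.*

*Proof.* Extend $\Phi$ to a function on $\mathcal X\times\mathcal X$ that is $L$-Lipschitz in each argument. Prunings do not change $\Phi(x,z)$, and shifts increase it by at most $2LS_1$ in total. Its oscillation is at most $2LD$. By (3), the pushes contribute length at most $2L(D+S_1)$. Apply Lemma 1(a). ∎

## 3 LOWER BOUNDS ON LAZY MOVEMENT

The triangle example extends to every polytope that violates the belt condition.

**Theorem 3.** *Let $\mathcal X$ be a non-belt polytope and let $h=\frac12\min\{1,\eta\}$. There are $c,C>0$, depending only on $\mathcal X$, such that whenever $kh\ge C$ and $T\ge k$, some gradient sequence gives*
$$S_1\le C\,T/k,\qquad S_k\ge c\,hT.$$
*Consequently, $\rho(k,\sigma)=\Omega(1+k\min\{1,\eta\})$.*

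*Proof.* Choose a vertex $p$ and an edge, with unit direction $e$ and midpoint $q$, such that $\langle e,\cdot\rangle$ takes both signs on $\mathcal N(p)$. Then the interior of $\mathcal N(p)$ contains a unit vector $u\perp e$. The cone $\mathcal N(q)$ spans $e^\perp$. Let $w$ be a unit vector in its relative interior. Fix $\gamma\in(0,1]$ so small that
$$B(u,\gamma)\subset\mathcal N(p),\qquad w+[0,\gamma]u\subset\mathcal N(q),\qquad q+\gamma e\in\mathcal X,$$
where $B(u,\gamma)$ is a closed ball.

Since $\Pi(p+\xi+hu)=p$ for $\|\xi\|\le\gamma h$, nonexpansiveness gives
$$\|\Pi(x+hu)-p\|\le\max\{0,\|x-p\|-\gamma h\}.$$
Hence $m=\lceil D/(\gamma h)\rceil$ steps $hu$ take GD from any point to $p$. They do the same for a freshly pruned lazy learner, because $x+mhu-p\in\mathcal N(p)$ for all $x\in\mathcal X$.

Put $\ell=\lfloor k/2\rfloor$ and $j=\lfloor\gamma\ell\rfloor-2m$. If $kh$ exceeds a suitable constant, then $j\ge\gamma k/4$. In a phase that begins with both learners at the same point, play the following steps and pad with zeros:

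1. $m$ equal steps that take both learners to $q$;
2. $\ell$ steps $hw$;
3. $m$ steps $hu$;
4. $j$ steps alternating between $h(u+\gamma e)$ and $h(u-\gamma e)$.

There are $2m+\ell+j\le k$ steps, each of norm at most $\eta$.

GD stays at $q$ in stage 2, reaches $p$ in stage 3, and stays at $p$ in stage 4. It moves at most $D+mh\le D+D/\gamma+1$.

During stage 4, the lazy state equals
$$q+\theta\gamma h\,e+h(\ell w+iu),\qquad 0\le i\le\gamma\ell,$$
where $\theta$ alternates between $0$ and $1$. The last summand lies in $\mathcal N(q)$, so it is normal at every point of the edge. The lazy iterate therefore alternates between $q$ and $q+\gamma he$, and moves at least $j\gamma h\ge\gamma^2kh/4$.

In the next phase, play $m$ steps $hu$ and then zeros. This reunites the learners at $p$ without moving GD. Repeating the two phases proves the first claim. The second follows from the first and from the trivial bound $\rho\ge1$. ∎

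**Remarks.** For $k=T$ and $\sigma=\sqrt T$, GD moves $O(1)$ while LazyGD moves $\Omega(\sqrt T)$. This is the largest possible order, since $S_k\le\eta T$. The $\ell_1$-ball is a belt polytope in the plane, where the introductory example of Mhaisen and Iosifidis takes place, but in no higher dimension.

Some loss is unavoidable on every domain of dimension at least two.

**Proposition 4.** *Let $p,q\in\mathcal X$ satisfy $\|p-q\|=D$, and let $u=(p-q)/D$. For every $w\in\mathbb R^d$, the curve $s\mapsto\Pi(w+su)$, $s\in\mathbb R$, has length at most $\rho^\star D$. In particular, $\rho^\star>1$ if $d\ge2$.*

*Proof.* The points $p$ and $q$ are the unique maximizer and minimizer of $\langle u,\cdot\rangle$ on $\mathcal X$. Fix $s_1<\dots<s_m$. Let the state of LazyGD sweep back and forth through
$$w-Mu,\quad w+s_1u,\quad\dots,\quad w+s_mu,\quad w+Mu.$$
The first step of a sweep takes GD within $\varepsilon_M$ of $p$ or $q$, where $\varepsilon_M\to0$ as $M\to\infty$. The remaining steps of that sweep fix this endpoint, so GD stays within $\varepsilon_M$ of it.

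Thus GD moves at most $D+2m\varepsilon_M$ per sweep, while LazyGD traverses the polygon with vertices $\Pi(w+s_iu)$. Let the number of sweeps and then $M$ tend to infinity, and take the supremum over polygons.

If $d\ge2$, choose $w\in\mathcal X\setminus[p,q]$. The curve then has length at least $\|q-w\|+\|w-p\|>D$. ∎

Outside the class of polytopes, even the smallest amount of laziness can have unbounded cost.

**Proposition 5.** *Let $\mathcal X=\{(w,\xi)\in\mathbb R^2\times\mathbb R:\|w\|\le\xi\le2\}$, with $(0,1)$ serving as the origin. Let $k\ge2$ and $b=\min\{1,k\eta/3\}$. For every $N\ge1$, some sequence of at most $(N+4)k+3/\eta$ rounds gives*
$$S_1=3,\qquad S_k\ge b\sqrt N/6.$$
*Thus $\rho(k,\sigma)=\infty$ for every $\sigma$.*

The construction, given in Appendix A, holds GD at the apex while the lazy learner spirals around the cone. At the regret-optimal tuning $k\asymp\sigma\asymp\sqrt T$, it gives $S_k=\Omega(T^{1/4})$ against $S_1=3$.

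## 4 ANALYSIS ON POLYTOPES

### 4.1 Boxes

**Proposition 6.** *On a product of intervals, the $\ell_1$ movement of $k$-lazyGD never exceeds that of GD. Hence $\rho^\star=1$ on an interval, and $\rho^\star=\sqrt d$ on $[-1,1]^d$.*

*Proof.* The coordinates evolve separately, so assume $d=1$. During a nonzero push, $x$ is an endpoint and $z$ moves toward it. Thus $|x-z|$ falls by the distance travelled. A shift by $\Delta$ moves $z$ by $\theta\Delta$ for some $\theta\in[0,1]$, and increases $|x-z|$ by at most $(1-\theta)|\Delta|$. Summing gives $S_k+|x_{T+1}-z_{T+1}|\le S_1$.

Comparing norms yields $\rho^\star\le\sqrt d$ on the cube. For the reverse inequality, use Proposition 4 with $u=(1,\dots,1)/\sqrt d$ and $w=(3,6,\dots,3d)$. The projected line changes one coordinate at a time. Its length is $2d$, whereas $D=2\sqrt d$. ∎

### 4.2 General Polytopes

**Assumptions.** Write $\mathcal X=\{z:\langle a_i,z\rangle\le b_i,\ i=1,\dots,m\}$ with $\|a_i\|=1$, and put $d_i(z)=b_i-\langle a_i,z\rangle$. The letter $C$ denotes constants depending only on $\mathcal X$.

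**Theorem 7.** *Every polytope satisfies*
$$\rho(k,\sigma)\le C\big(1+k\min\{1,\eta\}\big)$$
*for all $k$ and $\sigma$. Every belt polytope satisfies $\rho^\star\le C$.*

**Remarks.** Together with Theorem 3, this shows that a polytope has finite $\rho^\star$ if and only if it is a belt polytope. It also supports the choice $k=\max\{1,\lfloor2R\sigma/G\rfloor\}$ of Mhaisen and Iosifidis, where $R$ is the radius of $\mathcal X$. With that choice, on any polytope and any sequence, $k$-lazyGD moves at most a constant times as much as GD. On a non-belt polytope, no larger order of $k$ has this property as $\sigma\to\infty$.

The proof uses two further decompositions.

**Elementary pushes.** Each $n_t$ is a nonnegative combination of those $a_i$ with $d_i(x_{t+1})=0$. We perform the push one summand at a time, moving $y$ at unit speed along the corresponding $a_i$. The curve $z=\Pi(y)$ still visits all lazy iterates.

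For a face $F$, let $P_F$ be the orthogonal projection onto its direction space. The points that project into the relative interior of $F$ form a convex set, on which $\Pi$ agrees with the projection onto the affine hull of $F$. So an elementary push splits into finitely many pieces on which
$$z\in\operatorname{relint}F,\qquad \dot z=P_Fa_i.\tag{4}$$

**Epochs.** Call a set $I$ of indices *concurrent* if some point of $\mathcal X$ has $d_i=0$ for all $i\in I$. By compactness, there is $\delta>0$ such that
$$z\in\mathcal X,\quad d_i(z)\le\delta\ \text{ for all }i\in I\quad\Longrightarrow\quad I\text{ is concurrent.}\tag{5}$$
An *epoch* that begins at round $t_0$ lasts as long as $\|x_{t+1}-x_{t_0+1}\|\le\delta$. The first violating round begins the next epoch. There are at most $1+S_1/\delta$ epochs.

Every $a_i$ pushed during an epoch has $d_i(x_{t_0+1})\le\delta$. By (5), the corresponding facets meet in a face. Hence **each epoch has a vertex $p$ with $d_i(p)=0$ for every $a_i$ pushed in it.**

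The *head* of an epoch runs up to and including its first pruning. It is the whole epoch if there is no pruning. The rest is the *tail*.

**Lemma 8.** *If GD moves $S$ during an epoch, then the lazy movement is at most*

- **(I)** $k\min\{\eta,D\}$ *in the head;*
- **(II)** $C(1+S)$ *in the head, if $\mathcal X$ is a belt polytope;*
- **(III)** $C(1+S)$ *in the tail.*

Summing (I) and (III) over the epochs gives $S_k\le C(1+k\min\{1,\eta\})(1+S_1)$. Summing (II) and (III) gives $S_k\le C(1+S_1)$. Theorem 7 then follows from Lemma 1(a).

The difficulty in (III) is that regret-type estimates barely register a push toward a facet that is already close to $z$, although such a push can move $z$ at constant speed. The next lemma, proved in Appendix B, handles all these pushes with one function.

**Lemma 9.** *There are $\varepsilon>0$ and a Lipschitz function $\Psi:\mathcal X\to\mathbb R$ with the following property. If $z\in\operatorname{relint}F$, $d_i(z)\le\varepsilon$, and $z'=z+\tau P_Fa_i\in\mathcal X$ with $\tau\ge0$, then*
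$$\Psi(z')\le\Psi(z)-\|z'-z\|.$$

*Proof of Lemma 8.* **(I)** The head has at most $k$ rounds, and each moves $z$ by at most $\min\{\eta,D\}$.

**(II)** By the belt condition, we may orient every unit edge direction $e$ so that $\langle e,n\rangle\ge0$ on $\mathcal N(p)$. Let $\operatorname{clip}_a$ denote truncation to $[-a,a]$, and set
$$H(y)=\sum_e\operatorname{clip}_D\langle e,y\rangle.$$
This function is bounded and Lipschitz, and each summand is nondecreasing during the pushes of the epoch.

Consider a piece (4) and an edge direction $e$ of $F$. Since $y-z\perp e$, we have $|\langle e,y\rangle|=|\langle e,z\rangle|<D$. This summand is therefore not truncated. The edge directions of $F$ span its direction space, so
$$\|\dot z\|=\|P_Fa_i\|\le C\sum_{e\text{ edge direction of }F}\langle e,a_i\rangle\le C\,\frac{d}{ds}H(y).$$
No pruning occurs before the end of the head, and shifts change $H$ by at most $CS$ in total. Integration proves (II).

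**(III)** Consider the Fenchel coupling familiar from regret analysis,
$$E(y)=\tfrac12\|y-p\|^2-\tfrac12\|y-z\|^2=\tfrac12\|z-p\|^2+\langle y-z,z-p\rangle,\qquad z=\Pi(y).$$
The last term is nonnegative. So $E\ge0$, pruning does not increase $E$, and $E\le D^2/2$ at the start of the tail. Also $\nabla E(y)=z-p$. Shifts thus increase $E$ by at most $DS$, while a push along $a_i$ changes it at rate
$$\langle a_i,z-p\rangle=-d_i(z).$$

Let $L_{\rm far}$ be the length travelled during pushes while $d_i(z)>\varepsilon$, and let $L_{\rm near}$ be the remaining push length. Since $\|\dot z\|\le1$,
$$L_{\rm far}\le(D^2/2+DS)/\varepsilon.$$
By Lemma 9, the near pushes decrease $\Psi(z)$ by at least $L_{\rm near}$. The rest of the curve has length at most $S+L_{\rm far}$. Hence
$$L_{\rm near}\le\operatorname{Lip}(\Psi)\,(D+S+L_{\rm far}).$$
The movement in the tail is at most $S+L_{\rm far}+L_{\rm near}\le C(1+S)$. ∎

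## 5 CURVED DOMAINS

The cube shows that the constants for polytopes must depend on the dimension. For the ball they do not.

**Theorem 10.** *On a Euclidean ball centered at the origin, $S_k\le\frac{16}{5}S_1$ for all $k$, all $\sigma$ and all sequences. If $d\ge2$, then $\rho^\star\ge\pi/2$.*

*Proof.* Rescale the radius to $1$ and let
$$\Phi(x,z)=\|x-z\|-\|x+z\|.$$

*Pushes.* We verify (3), taking $\|x\|=1$ and $n=x$. If $y$ is outside the ball, then $z$ moves toward $x$ along a great circle. Their angle $\theta$ satisfies $\dot\theta=-\|\dot z\|$, and $\Phi=2\sin\frac\theta2-2\cos\frac\theta2$. Therefore
$$\dot\Phi=-\big(\cos\tfrac\theta2+\sin\tfrac\theta2\big)\|\dot z\|\le-\|\dot z\|.$$
If $y$ is inside, then $\dot z=x$ and $\dot\Phi=-\cos A-\cos B$, where $A$ and $B$ are the angles at $x$ and $-x$ in the triangle $(x,-x,z)$. Since $z$ is in the ball, $A+B\le\pi/2$. Hence $\cos A+\cos B\ge\cos A+\sin A\ge1$.

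*Shifts.* Suppose that a shift $\Delta\ne0$ displaces $z$ by $\zeta$. It increases $\Phi$ by at most $\|\Delta-\zeta\|+\|\Delta+\zeta\|$. Put $a=\|\zeta\|/\|\Delta\|$ and $b=\|\Delta-\zeta\|/\|\Delta\|$. Inequality (1) gives $a^2+b^2\le1$. By the parallelogram law and $\sqrt u\le1+u/4$,
$$\begin{aligned}\frac{\|\zeta\|+\|\Delta-\zeta\|+\|\Delta+\zeta\|}{\|\Delta\|}&=a+b+\sqrt{2+2a^2-b^2}\\&\le\frac{1+a^2}2+b+1+\frac{2+2a^2-b^2}4\\&\le3+b-\frac54b^2\le\frac{16}5.\end{aligned}$$

The learners coincide up to and including the shift that first brings $x$ to the sphere. At that moment, $\Phi$ takes its minimum value $-2$. Summing the two estimates from then on proves the upper bound.

For the lower bound, take a unit vector $w\perp u$ in Proposition 4. The projected line is a half circle. ∎

**Theorem 11.** *If $\partial\mathcal X$ is $C^2$ with principal curvatures in $[\kappa_0,\kappa_1]$ and $\kappa_0>0$, then $\rho^\star<\infty$.*

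*Proof.* Let $\nu$ be the outer unit normal and let $W=d\nu$. Extend the angle between $\nu(x)$ and $\nu(z)$ to a Lipschitz function $A(x,z)$ on $\partial\mathcal X\times\mathcal X$.

Consider a push along $n=\nu(x)$. Outside $\mathcal X$, the state is $z+\ell\nu(z)$ with $\ell>0$. Differentiating shows that the component of $n$ tangent at $z$ is $n_{\rm tan}=(I+\ell W)\dot z$. When $\dot z\neq0$, we get
$$-\dot A=\frac{\langle n_{\rm tan},W\dot z\rangle}{\|n_{\rm tan}\|}\ge\frac{\kappa_0(1+\ell\kappa_0)}{1+\ell\kappa_1}\|\dot z\|\ge\frac{\kappa_0^2}{\kappa_1}\|\dot z\|.$$
Set $\Phi=(\kappa_1/\kappa_0^2)A-M\langle\nu(x),z\rangle$. By (2), the second term never increases during a push. Inside $\mathcal X$, it decreases at rate $M$ while $\|\dot z\|=1$. For large $M$, $\Phi$ is therefore a potential, and Lemma 2 applies. ∎

In the plane, a single criterion covers all domains. Let $\mu$ be the *length measure* of $\mathcal X$. For a Borel set $A$ of unit vectors, $\mu(A)$ is the length of the set of boundary points that have an outer normal in $A$.

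**Theorem 12.** *A planar convex body has $\rho^\star<\infty$ if and only if there is $\lambda<\infty$ such that*
$$\mu(-A)\le\lambda\,\mu(A)\quad\text{for all Borel sets }A.\tag{6}$$

**Remarks.** For polygons, (6) is the belt condition. It holds for every centrally symmetric planar body. It fails for the Reuleaux triangle, whose arcs lie opposite its corners. Thus strong convexity of the domain does not suffice for a bounded ratio. The proof is in Appendix C.

## 6 RELATED WORK

**Smoothed online learning.** Zhang et al. (2021) obtain optimal dynamic regret with switching costs. Recent extensions treat time-varying movement costs (Qiu et al., 2026; Jacobsen et al., 2026) and indicator costs (Mhaisen and Iosifidis, 2026b). These results bound regret plus movement, and do not compare the movement of two learners on one sequence.

The closest work is Mhaisen and Iosifidis (2026a). Besides the two propositions discussed above, they prove $S_k\le\eta T$ and a per-round bound in terms of gradient deviations, based on Hazan and Kale (2010). We know of no earlier bound on $S_k/S_1$.

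**Lazy and greedy updates.** McMahan (2017) relates the two updates through subgradients of the indicator of $\mathcal X$, and Mhaisen and Iosifidis (2026a) describe pruning in the same way. Our splitting of a step uses these same normal vectors. Fang et al. (2022) give conditions under which mirror descent and dual averaging have identical iterates. Anderson and Leith (2020) show that lazy iterates settle on optimal faces of a polytope under i.i.d. losses. Our results concern arbitrary sequences on which the iterates differ.

**Reflected paths and products of projections.** GD is a discrete Skorokhod reflection, also called a stop operator. Lipschitz estimates for this operator are known on polyhedra (Dupuis and Ishii, 1991; Desch and Turi, 1999) and, locally, on smooth domains (Desch, 1998). They compare two reflected paths, whereas we compare the reflection of a path with its projection.

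The face-by-face construction in Lemma 9 is in the spirit of those polyhedral arguments. Its local ingredient is the bounded length of trajectories of orthogonal projections, proved by Güntürk and Thao (2019). We include a proof of the special case that we need.

## 7 CONCLUSION

Whether laziness can greatly increase movement depends on the shape of the domain. On belt polytopes and smooth, positively curved bodies, every pruning schedule stays within a constant factor of GD. On all other polytopes, this guarantee holds up to phase lengths of order $\sigma/G$ and fails beyond them. Our results assume linear losses and a fixed $\sigma$. We have not determined the exact constant for the ball, the dependence on dimension for the simplex, or a criterion for general convex bodies in dimension three and higher.

---

# Supplementary Materials

## A THE CIRCULAR CONE

*Proof of Proposition 5.* We first separate the learners along the axis.

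1. In $\lceil1/(k\eta)\rceil$ phases, move both from $(0,1)$ to $(0,2)$.
2. In one phase, step up by a total of $b$ and then down by a total of $b$. This is possible because $\lfloor k/2\rfloor\eta\ge b$. GD ends at $(0,2-b)$ and the lazy learner at $(0,2)$.
3. In $\lceil2/(k\eta)\rceil$ phases, step down by a total of $2-b$.

GD has now moved $3$ and sits at the apex. The lazy learner is at $(0,b)$. All later steps will lie in the normal cone of the apex,
$$K=\{(w,\xi):\|w\|\le-\xi\},$$
so GD never moves again.

Choose $\theta\in(0,\pi/2)$ with $\sin\theta=(N+1)^{-1/2}$, and write $c=\cos\theta$. Put
$$u_j=(\cos j\theta,\sin j\theta),\qquad r_j=\tfrac b2c^j,\qquad q_j=r_j(u_j,1).$$
Each remaining phase consists of $k$ equal steps. The first has total step $\frac b2(u_0,-1)\in K$ and takes the lazy learner to $q_0$. For $j=0,\dots,N-1$, the next phase has total step
$$V_j=q_{j+1}-q_j+r_j(u_{j+1},-1)=r_j\big((1+c)u_{j+1}-u_j,\ c-2\big).$$
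Since
$$\|(1+c)u_{j+1}-u_j\|^2=2-c^2\le(2-c)^2,$$
we have $V_j\in K$ and $\|V_j\|\le\sqrt2\,b\le k\eta$. The vector $(u_{j+1},-1)$ is normal to $\mathcal X$ at $q_{j+1}$, so $\Pi(q_j+V_j)=q_{j+1}$.

Finally, $\|q_{j+1}-q_j\|\ge r_j\sin\theta$ and $c^N\ge e^{-1/2}>1/2$. Hence
$$S_k\ge\frac{Nb}{4\sqrt{N+1}}\ge\frac{b\sqrt N}6.$$
The number of phases is at most $N+4+3/(k\eta)$. ∎

## B PUSHES TOWARD NEARBY FACETS

For $u\ne0$, let $P_u$ denote the orthogonal projection onto $\mathbb Ru$. The length bound behind the next lemma is a special case of the theorem of Güntürk and Thao (2019).

**Lemma 13.** *For every finite set $U$ of nonzero vectors in a Euclidean space $V$, there is a norm $\psi\ge\|\cdot\|$ on $V$ such that*
$$\psi(w-\lambda P_uw)\le\psi(w)-\lambda\|P_uw\|\qquad(w\in V,\ u\in U,\ 0\le\lambda\le1).$$

*Proof.* A *trajectory* is a finite sequence $w_{j+1}=w_j-P_{u_j}w_j$ with $u_j\in U$. Norms do not increase along it, and no step is longer than $\|w_0\|$.

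We show by induction on $|U|$ that its length is at most a constant $K_U$ times its longest step. The empty set is trivial. We may assume $w_0\in\operatorname{span}U$, since the orthogonal component does not affect the steps.

Cut the trajectory into successive shortest blocks that use all of $U$, followed by a remainder. The remainder uses a proper subset of $U$, and so does each block without its last step. By induction, each of these pieces has length at most $K'$ times its longest step, where $K'$ depends only on $U$. If there is no complete block, we are done.

Consider a block from $w$ to $w'$ with longest step $\ell$. Each $u\in U$ is orthogonal to some point of the block, so $\|P_uw\|\le K'\ell$. Since $w\in\operatorname{span}U$, it follows that $\|w\|\le K''\ell$ for a constant $K''>1$. By Pythagoras' theorem,
$$\|w'\|^2\le\|w\|^2-\ell^2\le\big(1-(K'')^{-2}\big)\|w\|^2.$$
Summing a geometric series bounds the total length by a constant times $\|w_0\|$. In turn, $\|w_0\|$ is at most $K''$ times the longest step of the first block. This completes the induction.

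Define $\psi(w)$ as $\|w\|$ plus the supremum of the lengths of trajectories from $w$. For a fixed sequence $(u_j)$, the length is a seminorm in $w$. The supremum is finite, so $\psi$ is a norm. Prepending a step to a trajectory proves the required inequality for $\lambda=1$. Convexity gives it for $\lambda\in[0,1]$. ∎

*Proof of Lemma 9.*

**Local functions.** For each concurrent set $I$, fix $p_I\in\mathcal X$ with $d_i(p_I)=0$ for all $i\in I$. Let $V_I=\operatorname{span}\{a_i:i\in I\}$, and let $Q_I$ be the orthogonal projection onto $V_I$. Apply Lemma 13 in $V_I$ to the nonzero vectors among
$$a_i-Q_Ja_i,\qquad J\subseteq I,\quad i\in I.$$
With the resulting norm $\psi_I$, put $\varphi_I(z)=\psi_I(Q_I(z-p_I))$. Put $\varphi_\emptyset=0$.

For $i\in I$, we have $d_i(z)=-\langle a_i,Q_I(z-p_I)\rangle$. By equivalence of norms on the finitely many spaces $V_I$, there is $K\ge1$ such that, for all nonempty concurrent $I$,
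$$0\le\varphi_I(z)\le K\max_{i\in I}d_i(z)\qquad(z\in\mathcal X).$$
Set $M=K+2$ and $\varepsilon=\delta/M^m$, and define the Lipschitz function
$$\Psi(z)=\min_{I\text{ concurrent}}\big\{\varphi_I(z)-\varepsilon M^{|I|}\big\}.$$

**A minimizer contains every nearby facet.** Let $I$ attain the minimum at $z$. Comparison with the empty set gives $\varphi_I(z)\le\varepsilon M^{|I|}$. Since $\psi_I\ge\|\cdot\|$, we obtain $d_i(z)\le\varepsilon M^{|I|}$ for all $i\in I$.

Suppose that $d_j(z)\le\varepsilon$ for some $j\notin I$. Then all distances indexed by $I'=I\cup\{j\}$ are at most $\varepsilon M^{|I|}\le\delta$. By (5), $I'$ is concurrent, and
$$\varphi_{I'}(z)-\varepsilon M^{|I'|}\le(K-M)\varepsilon M^{|I|}=-2\varepsilon M^{|I|}<\varphi_I(z)-\varepsilon M^{|I|}.$$
This contradicts minimality. Hence $I$ contains every $j$ with $d_j(z)\le\varepsilon$.

**Descent.** Take $z,F,i,\tau$ as in the statement, let $I$ be a minimizer at $z$, and let $J=\{j:d_j(z)=0\}$. We have just shown that $J\cup\{i\}\subseteq I$.

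The direction space of $F$ is $V_J^\perp$, so $u=P_Fa_i=a_i-Q_Ja_i$. If $u=0$, there is nothing to prove. Otherwise, $u$ is one of the vectors used to define $\psi_I$, and $d_i(z)>0$.

Let $w=Q_I(z-p_I)$. Since $z-p_I\perp V_J$,
$$\langle u,w\rangle=\langle a_i,z-p_I\rangle=-d_i(z).$$
Feasibility of $z'=z+\tau u$ gives $0\le d_i(z')=d_i(z)-\tau\|u\|^2$. Thus $\lambda=\tau\|u\|^2/d_i(z)$ lies in $[0,1]$, and $w+\tau u=w-\lambda P_uw$. Lemma 13 yields
$$\Psi(z')\le\varphi_I(z')-\varepsilon M^{|I|}\le\varphi_I(z)-\tau\|u\|-\varepsilon M^{|I|}=\Psi(z)-\|z'-z\|.\qquad∎$$

## C PLANAR DOMAINS

### C.1 Necessity in Theorem 12

Suppose that (6) fails for a given $\lambda$. By regularity of measures, it fails on a closed arc $I$ of angle less than $\pi/2$. Enlarge $I$ slightly, so that its endpoints $a,b$ are distinct and none of $\pm a,\pm b$ is an atom of $\mu$.

Each of these four directions $c$ then has a unique maximizer $p(c)$ on $\mathcal X$. Consequently, $\Pi(y)\to p(c)$ when $\|y\|\to\infty$ and $y/\|y\|\to c$. Moreover,
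$$\|p(a)-p(b)\|\le\mu(I),\qquad\|p(-a)-p(-b)\|\ge\mu(-I)/\sqrt2.$$
The second inequality holds because the tangents along that boundary arc lie within $\pi/4$ of a fixed direction.

Let $c_t$ alternate between $a$ and $b$. Choose the steps so that the states of LazyGD are
$$y_{t+1}=-M^{T-t+1}(Mc_t+c_{t+1}),\qquad1\le t\le T.$$
For $t\ge2$, this means $v_t=M^{T-t+1}(M^2-1)c_{t+1}$. As $M\to\infty$, we get $z_{t+1}\to p(-c_t)$ and $x_{t+1}\to p(c_{t+1})$. Letting $T\to\infty$ afterwards gives $\rho^\star\ge\lambda/\sqrt2$. If (6) fails for every $\lambda$, then $\rho^\star=\infty$.

### C.2 Sufficiency in Theorem 12

Assume (6). We construct a potential and apply Lemma 2. Since $x$ is fixed during a push, it is enough to construct a function satisfying (3) for $x$ near each given boundary point $x_0$. A finite Lipschitz partition of unity in $x$ then combines these functions. We take pushes to have unit speed.

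**Opposite points.** Put $\mu^-(A)=\mu(-A)$. The centrally symmetric body $\mathcal X-\mathcal X$ has length measure $\mu+\mu^-$. Traverse its boundary at unit speed, with parameter $\tau\in\mathbb R/2L\mathbb Z$, tangent $t(\tau)$ and outer normal $\nu(\tau)$. Then $t(\tau+L)=-t(\tau)$.

By (6), the density $f=d\mu/d(\mu+\mu^-)$ takes values in $[1/(1+\lambda),1]$. The curve defined by $\gamma'(\tau)=f(\nu(\tau))\,t(\tau)$ is closed and convex, with length measure $\mu$. After a translation, it is therefore a $1$-Lipschitz, bi-Lipschitz parametrization of $\partial\mathcal X$. The points $x=\gamma(\tau)$ and $x^*=\gamma(\tau+L)$ satisfy
$$\mathcal N(x^*)=-\mathcal N(x).$$
Let $\varrho(x,z)$ be the circular distance between the parameters of two boundary points. Extend it to a Lipschitz function on $\partial\mathcal X\times\mathcal X$.

Consider a push along $n\in\mathcal N(x)$ while the state is outside $\mathcal X$. The function $\langle n,\cdot\rangle$ is nondecreasing along both boundary arcs from $x^*$ to $x$. By (2), $\langle n,\dot z\rangle>0$ whenever $\dot z\ne0$. So $z$ moves toward $x$ along its arc, and
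$$\frac d{ds}\varrho(x,z)\le-\|\dot z\|.\tag{7}$$
It remains to pay for motion inside $\mathcal X$ without spoiling (7).

**Normals in a short arc.** Call a closed arc $U$ of unit vectors *short* if its angle is at most $\pi/3$ and no normal cone meets both $U$ and $-U$. Every sufficiently small arc is short, because unit normals at $z$ have inner product at least $r$ with $z$. Let $h_{\mathcal X}$ be the support function, and set
$$\alpha(z)=\min_{u\in U}\{h_{\mathcal X}(u)-\langle u,z\rangle\},\qquad\beta(z)=\min_{u\in U}\{h_{\mathcal X}(-u)+\langle u,z\rangle\},\qquad\Lambda=\frac\alpha{\alpha+\beta}.$$
For short $U$, the functions $\alpha$ and $\beta$ have no common zero, so $\Lambda$ is Lipschitz on $\mathcal X$. Consider a push along $n\in U\cap\mathcal N(x)$.

*Case 1: the state is inside $\mathcal X$.* Then $\dot z=n$, so $\dot\alpha\le-1/2$ and $\dot\beta\ge1/2$. Hence $\dot\Lambda\le-1/(4D)$.

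*Case 2: the state is outside and $\dot z\neq0$.* Any unit normal $\nu$ at $z$ is orthogonal to $\dot z$. If $\nu\in U$ or $\nu\in-U$, then $\Lambda$ is at its minimum $0$ or its maximum $1$, so $\dot\Lambda=0$. Otherwise, no $u\in U$ is orthogonal to $\dot z$. Since $\langle n,\dot z\rangle>0$, all $u\in U$ have $\langle u,\dot z\rangle>0$. Thus $\dot\alpha\le0\le\dot\beta$, and $\dot\Lambda\le0$.

With (7), this shows that for large $M$,
$$\Phi_U(x,z)=\varrho(x,z)+M\Lambda(z)$$
satisfies (3) for all $n\in U\cap\mathcal N(x)$. If $x_0$ has a unique unit normal, all normals at nearby points lie in one short arc, and we are done.

**Corners.** Let $x_0$ be a corner, and let $c$ be the unit bisector of $\mathcal N(x_0)$. Restrict $x$ to a small boundary arc around $x_0$. The unit normals at points strictly on either side of $x_0$ then lie in short arcs $U_+$ and $U_-$, respectively. There is also $c_0>0$ with two properties:

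- Every unit normal $n$ at such an $x$ has $\langle c,n\rangle\ge c_0$.
- Every motion along the boundary has $|\langle c,\dot z\rangle|\ge c_0\|\dot z\|$.

For the second property, note that $\dot z\ne0$ is impossible at a corner. The normal at $z$, which is orthogonal to $\dot z$, therefore avoids the interiors of $\mathcal N(x_0)$ and $\mathcal N(x_0^*)=-\mathcal N(x_0)$.

The boundary directions toward $x$ and toward $x_0$ agree, except on the arc between $x_0$ and $x$ and the arc between $x_0^*$ and $x^*$. Consequently, $-\langle c,z\rangle/c_0$ satisfies (3) unless $z$ lies on one of these two *exceptional arcs*. In that case, $z$ is within distance $\varrho(x,x_0)$ of $x_0$ or $x_0^*$.

Choose $K$ larger than the Lipschitz constants of $\Phi_{U_+}$ and $\Phi_{U_-}$. For $x$ on the $\pm$ side of $x_0$, define
$$\Phi(x,z)=-\frac{\langle c,z\rangle}{c_0}+\Big(1+\frac1{c_0}\Big)\sum_{p\in\{x_0,x_0^*\}}\operatorname{clip}_{K\varrho(x,x_0)}\big(\Phi_{U_\pm}(x,z)-\Phi_{U_\pm}(x,p)\big).$$
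The sum vanishes at $x=x_0$, so the two definitions join into a Lipschitz function. Neither truncated term increases during a push. Thus (3) holds away from the exceptional arcs.

On an exceptional arc, one of the two terms lies strictly inside its truncation interval, and so decreases at rate at least $\|\dot z\|$. There,
$$\dot\Phi\le\frac{\|\dot z\|}{c_0}-\Big(1+\frac1{c_0}\Big)\|\dot z\|=-\|\dot z\|.$$
This proves (3) for all $x$ near $x_0$, and completes the proof of Theorem 12. ∎
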